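# Inverse Games with Noisy Signals: Tractable Training and the Limits of Equilibrium Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse games are trained on pairs of signals and Nash equilibria. We determine how well equilibria can be predicted when Gaussian noise corrupts the training signals as well as the actions. We consider strongly monotone linear-quadratic games on a fixed polytope, with sub-Gaussian signals of dimension at least two and unknown affine terms in a sufficiently large ball. With $T$ samples, the minimax prediction error of a learned game has order $(\log T)^{-3/2}$. A program that is convex with high probability attains this rate, given only an upper bound on the noise variance. For arbitrary predictors, the minimax error is either of the same order or $\exp(-\Theta((\log T)^{3/4}))$, and a condition on pairs of faces decides which. Under box constraints, the faster rate holds exactly when mixing the rows of two admissible Jacobians always gives a P-matrix. For two or more scalar players whose Jacobian is restricted only by a monotonicity constant $\mu$ and a norm bound $L$, this means $L/\mu<\sqrt2$.

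## 1. Introduction

An operator who watches self-interested agents respond to changing conditions collects pairs of signals and equilibria. Inverse game theory fits a game to these pairs and solves it to forecast the response to a new signal. Often both halves of each pair come from sensors. How accurate can the forecast be when the training signals are themselves noisy?

Consider two vehicles negotiating a braking maneuver. The signal is their initial state, and their accelerations are bounded. An unsaturated input gives an equation in the unknown costs, and noise in equations can be averaged out. A saturated input gives only an inequality. The information then lies in where the set of saturated samples ends, and Gaussian noise blurs that edge. We show that this effect determines the attainable accuracy.

Convex training from equilibrium data goes back to Bertsimas, Gupta and Paschalidis [2], and tight polynomial rates are known for noiseless inverse optimization [3]. Mallick et al. [1] enforce strong monotonicity and bound the prediction error through the training loss, which need not vanish on noisy data. For Gaussian noise on the observation vector of a dynamic game [1, Assumption 5.5], they propose a regularized estimator with a local Bayesian interpretation, but give no rate. Noisy decisions with exact signals are treated in [4, 5, 6]. For noisy states, there are consistent convex estimators in unconstrained linear-quadratic control [7] and non-convex likelihood methods for games [8].

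In errors-in-variables regression, Butucea and Taupin [9] give upper bounds for identifiable parametric models with a scalar covariate and known noise. Chen, Gu and Kwon [10] rule out polynomial rates for regression coefficients on non-analytic functions of a noisy covariate. The closest statistical work is by Carpentier et al. [11], who estimate the smallest of many Gaussian means. The exponent $3/2$, and the use of Chebyshev polynomials and moment matching to obtain it, appear there. To our knowledge, minimax rates for constrained equilibria with noisy signals were not known. Under Assumption 2.1, our contributions are as follows.

(i) **Tractable training.** A debiased polynomial loss yields a strongly monotone game with prediction error $O((\log T)^{-3/2})$. No identifiability condition is needed (Theorem 3.4).

(ii) **Limits of prediction.** Let the signal have dimension at least two, and let the parameter bound be sufficiently large.

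- *Learned games.* No estimator of the game improves on this rate, even with exact actions and known variance (Theorem 4.2).
- *Arbitrary predictors.* For every polytope and every compact convex class of strongly monotone Jacobians, the number of samples needed for error $\epsilon$ is either $\exp(\Theta(\epsilon^{-2/3}))$ or $\exp(\Theta(\log^{4/3}(1/\epsilon)))$. We characterize the two cases (Theorem 5.2).
- *Sharp thresholds.* On boxes of dimension at least two, the rate jumps at condition number $\sqrt2$ for general Jacobians and at $3+2\sqrt2$ for symmetric ones (Corollary 5.4).

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Faces of a polytope $\mathcal U$ are nonempty and include $\mathcal U$. The smallest face containing $u$ is $\Phi(u)$. For a face $\Phi$, let
$$K(\Phi)=\{f:\langle f,x'-x\rangle\ge0\ \text{ for all }x\in\Phi,\ x'\in\mathcal U\}.$$
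The linear span of this cone is $\Phi^\perp$, the orthogonal complement of $\Phi-\Phi$. Smaller faces have larger cones. Positive constants $c,C$ may change between lines. They may depend on the problem class and, in lower bounds, on the noise level. They never depend on $T$, the true game or the signal law. Throughout, $T$ is sufficiently large.

## 2. Problem Description

Agents with quadratic costs choose a joint action $u\in\mathcal U\subset\mathbb R^n$ after receiving a signal $s\in\mathbb R^p$. The set $\mathcal U$ is a product of one or more full-dimensional polytopes, for instance one per agent and stage. Each factor is described by at most $m$ non-constant affine inequalities $g_j\ge0$. The pseudogradient is
$$F_\theta(s,u)=Mu+Ws+q,$$
with parameter in
$$\Omega=\{\theta=(M,W,q):M\in\mathcal M,\ \|W\|_{\rm op}\le\Gamma,\ \|q\|\le\Gamma\}.$$
Here $\mathcal M$ is a nonempty compact convex set of matrices satisfying $M+M^\top\succeq2\mu I$ and $\|M\|_{\rm op}\le L$, where $\mu>0$. Open-loop dynamic games have this form, with the initial state as signal [1, Section 5].

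The unique Nash equilibrium $u_\theta(s)$ is the point $u\in\mathcal U$ with $F_\theta(s,u)\in K(\Phi(u))$. For every face $\Phi$ and $x\in\Phi$,
$$\|x-u_\theta(s)\|\le\mu^{-1}\operatorname{dist}(F_\theta(s,x),K(\Phi)).\tag{1}$$
Indeed, for $u=u_\theta(s)$ and $f\in K(\Phi)$ we have $\langle F_\theta(s,u),x-u\rangle\ge0\ge\langle f,x-u\rangle$. Strong monotonicity then gives $\mu\|x-u\|^2\le\langle F_\theta(s,x)-f,x-u\rangle$.

**Assumption 2.1 (Noisy data).**

(i) *Signals.* The signals $s_1,\dots,s_T$ are i.i.d. from an unknown law $P$ with $\mathbb E e^{\|s\|^2}\le4$.

(ii) *Measurements.* For some $\theta^\star\in\Omega$, the observer receives $y_t=z_t+\sigma\xi_t$. Here $z_t=(s_t,u_{\theta^\star}(s_t))$, the $\xi_t$ are i.i.d. standard Gaussian vectors independent of the signals, and $0<\sigma\le\sigma_{\max}$.

(iii) *Prior knowledge.* The observer knows $\mathcal U$, $\Omega$ and $\sigma_{\max}$. The set $\mathcal U$ does not depend on the signal.

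We score a predictor $\hat u:\mathbb R^p\to\mathbb R^n$ on a new, exact signal:
$$\mathbf e(\hat u)=\mathbb E_{s\sim P}\|\hat u(s)-u_{\theta^\star}(s)\|.$$
This is the population version of the mean prediction error in [1]. Let $\mathfrak R^{\rm any}_T$ be the infimum of $\sup_{\theta^\star,P}\mathbb E\,\mathbf e(\hat u)$ over all, possibly randomized, learners. Let $\mathfrak R^{\rm game}_T$ be the same infimum over learners returning $\hat u=u_{\hat\theta}$ with $\hat\theta\in\Omega$.

Section 3 bounds $\mathfrak R^{\rm game}_T$ from above, and Section 4 proves the lower bounds. Section 5 determines $\mathfrak R^{\rm any}_T$. Section 6 applies the results to collision avoidance.

## 3. Inverse Formulation for Noisy Signals

### 3.1. Loss function

Expectations of polynomials can be corrected exactly for Gaussian noise. We therefore penalize violated equilibrium inequalities with a convex polynomial.

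Let $k$ be the largest odd integer below $c_0\log T$. Set $R=R_0\sqrt k$ and $\tau=e^{-k}$. The constant $R_0\ge1$ is chosen large, and then $c_0$ small. Define
$$D_k(x)=\prod_{j=1}^{(k-1)/2}\Big(1+\frac{x}{\sin^2(j\pi/k)}\Big),\qquad \psi(Rx)=k^4\int_{-1}^x(x-y)D_k(y)^6\,dy.$$

**Lemma 3.1 (Polynomial hinge).** The polynomial $\psi$ has degree $3k-1$. It is nonnegative and convex on $\mathbb R$ and increasing on $[0,\infty)$. For an absolute constant $C_0$:

(a) the absolute values of the coefficients of $x\mapsto\psi(Rx)$ sum to at most $C_0^k$;

(b) $\psi(t)\le\frac32+(C_0|t|/R)^{3k}$ for $t\le0$;

(c) $\psi(t)\ge ck^3t^2$ for $t\ge0$;

(d) for each fixed $t>0$ there is $c_t>0$ with $\psi(t)\ge\exp(c_tk^{3/4})$ for large $k$.

The proof is in Appendix A.1. For a vertex $v$ of a factor of $\mathcal U$, let $w_v(u)$ be the product of $g_j(u)$ over the constraints of that factor with $g_j(v)>0$. Thus $w_v(u)>0$ exactly when $v$ lies in the corresponding factor of $\Phi(u)$.

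Let $\mathcal E$ be the set of ordered pairs of distinct vertices of a common factor. For such a pair, pad $v-v'$ with zeros and put $h_{vv'}=\langle F_\theta(s,u),v-v'\rangle$. Our loss is
$$\ell_\theta(s,u)=\sum_{(v,v')\in\mathcal E}w_v(u)^2\Big[\psi(h_{vv'})+\tau^{-2m-2}\,w_{v'}(u)^2h_{vv'}^2\Big].\tag{2}$$
The first term tests the equilibrium inequalities, and the second tests the equations. The loss is convex in $\theta$ and is a polynomial of degree at most $4k$ in $z=(s,u)$. Write $\mathcal L(\theta)=\mathbb E\,\ell_\theta(z_1)$.

**Lemma 3.2 (Rounding to a face).** For every $u\in\mathcal U$ there are a face $\Phi\subseteq\Phi(u)$ and a point $\bar u\in\Phi$ with $\|u-\bar u\|\le C\tau$ such that the following holds. For all $\theta\in\Omega$ and $s$, with $\ell=\ell_\theta(s,u)$:

(a) $\operatorname{dist}(F_\theta(s,u),\Phi^\perp)\le C\tau\sqrt\ell$;

(b) $\|u-u_\theta(s)\|\le C(a+\tau+\tau\sqrt\ell)$, where either $a=0$, or $a>0$ and $\psi(a)\le C\ell$.

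The proof is in Appendix A.2.

### 3.2. Tractable formulation

Following Stefanski [12], we cancel the measurement noise by adding imaginary noise. Draw fresh standard Gaussian vectors $\xi'_t$. For a real polynomial $f$, let
$$\widehat{\mathbb E}_\varsigma f=\frac1T\sum_{t=1}^T\operatorname{Re}f(y_t+\mathrm i\varsigma\xi_t').$$
We estimate $\sigma$ by detecting when a moment matrix becomes singular, as in Lindsay [13]. For a unit vector $b\in\mathbb R^{1+p+n}$, put
$$f_b(z)=\langle b,(1,z)\rangle\prod_jg_j(u),$$
where the product runs over all constraints of $\mathcal U$. Let $\hat\sigma$ be the smallest multiple $\varsigma$ of $1/T$ in $[0,\sigma_{\max}]$ such that $\min_b\widehat{\mathbb E}_\varsigma f_b^2\le T^{-1/5}$. Set $\hat\sigma=0$ if there is none. Each minimum is a least eigenvalue. The training problem is
$$\hat\theta\in\arg\min_{\theta\in\Omega}\ \widehat{\mathcal L}(\theta)+\|\theta\|^2,\qquad\widehat{\mathcal L}(\theta)=\widehat{\mathbb E}_{\hat\sigma}\ell_\theta.\tag{3}$$
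The empirical loss has $T|\mathcal E|$ terms, and $|\mathcal E|=2n$ for a box.

**Lemma 3.3 (Uniform debiasing).** Under Assumption 2.1, with probability at least $1-T^{-1/4}$, every $\theta\in\Omega$ satisfies
$$|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le1,\qquad\|\nabla^2\widehat{\mathcal L}(\theta)-\nabla^2\mathcal L(\theta)\|_{\rm op}\le1.$$

The proof is in Appendix A.3.

### 3.3. Probabilistic performance guarantees

**Theorem 3.4 (Prediction error bound).** Let Assumption 2.1 hold. With probability at least $1-T^{-1/4}$, the objective of (3) is strongly convex on $\Omega$ and
$$\mathbf e(u_{\hat\theta})\le C(\log T)^{-3/2}.$$
The same holds if (3) is restricted to a closed convex subset of $\Omega$ containing $\theta^\star$.

**Proof.** At $\theta=\theta^\star$ and $z=z_1$, the inequality $w_v>0$ implies $h_{vv'}\le0$. If also $w_{v'}>0$, then $h_{vv'}=0$. So the second term of (2) vanishes, and Lemma 3.1(b) applies to the first. We have $|h_{vv'}|\le C(1+\|s\|)$ and $\mathbb E(1+\|s\|)^{3k}\le(C\sqrt k)^{3k}$, with constants independent of $R_0$. For large $R_0$ it follows that
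$$\mathcal L(\theta^\star)\le C.\tag{4}$$

Work on the event of Lemma 3.3. Since $\mathcal L$ is convex, the Hessian of the objective is at least $I$. Optimality of $\hat\theta$, boundedness of $\Omega$ and (4) give $\mathcal L(\hat\theta)\le C$. Lemmas 3.1(c) and 3.2(b) give
$$\|u-u_{\hat\theta}(s)\|^2\le Ck^{-3}\big(1+\ell_{\hat\theta}(s,u)\big).$$
Set $u=u_{\theta^\star}(s)$, integrate over $s$, and apply Jensen's inequality. ∎

## 4. Lower Bounds for Equilibrium Prediction

### 4.1. Ambiguous faces

Consider faces $\Phi,\Phi'$, points $u\in\Phi$ and $u'\in\Phi'$ with $d=u-u'\ne0$, and matrices $M,M'\in\mathcal M$ such that
$$Md\in K(\Phi)+\Phi'^\perp,\qquad-M'd\in K(\Phi')+\Phi^\perp.\tag{5}$$
Then there are two games with equilibria $u$ and $u'$ in which each point also satisfies, along its own face, the equilibrium equations of the other game. Only inequalities separate them.

**Definition 4.1 (Ambiguity).** The pair $(\mathcal U,\mathcal M)$ is *ambiguous* if (5) has a solution with $\Phi\cap\Phi'\ne\emptyset$.

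### 4.2. Minimax bounds

**Theorem 4.2 (Limits of prediction).** Let Assumption 2.1 hold with $p\ge2$. There is $\Gamma_0=\Gamma_0(\mathcal U,\mathcal M)$ such that, for $\Gamma\ge\Gamma_0$:

(i) $\mathfrak R_T^{\rm game}\ge c(\log T)^{-3/2}$;

(ii) $\mathfrak R_T^{\rm any}\ge\exp(-C(\log T)^{3/4})$;

(iii) $\mathfrak R_T^{\rm any}\ge c(\log T)^{-3/2}$ if $(\mathcal U,\mathcal M)$ is ambiguous.

These bounds hold even if $\sigma$ is known and the actions are observed exactly.

We need two signal laws with different left endpoints that the noise makes indistinguishable. The trade-off between gap and mass below is the one underlying [11]. Appendix A.4 gives an explicit construction that also has sub-Gaussian tails.

**Lemma 4.3 (Hidden endpoint).** Let $k\ge1$ be an integer, $a>0$ and $0<\varepsilon\le\frac12k^{-3/2}$, with $\gamma=\varepsilon a^2\le\frac12$. There are random variables $X_0,X_1$ in $[0,\rho]$, where $\rho=\gamma+\varepsilon k^2$, such that
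$$X_0\ge\gamma,\qquad\mathbb P[X_1=0]\ge e^{-\pi a},\qquad\mathbb Ee^{X_i^2}\le4.$$
After adding independent $\mathcal N(0,\sigma^2)$ noise, their total variation distance is at most $\frac12\big(\sum_{l>k}(\rho/\sigma)^{2l}/l!\big)^{1/2}$.

**Proof of Theorem 4.2.** In this proof, take $k=\lceil\log_2T\rceil$ and $\varepsilon=\min(\sigma,1)/(8k^{3/2})$. We use two choices of $a$:

- *Small gap:* $a=1$. Then $\gamma=\varepsilon$ and $\mathbb P[X_1=0]\ge e^{-\pi}$.
- *Large gap:* $a=(2\varepsilon)^{-1/2}$. Then $\gamma=\frac12$ and $\mathbb P[X_1=0]\ge\exp(-Ck^{3/4})$.

In both cases $\rho\le\sigma\sqrt k/4$. The $l$-th term of the series is then at most $(e/16)^l\le4^{-l}$, so the total variation distance is at most $1/(2T)$.

Each construction below gives two instances whose noise-free samples are mixtures with equal weights. Corresponding components have the same constant action, and differ only by exchanging $X_0$ and $X_1$ in one signal coordinate. The two datasets therefore have total variation distance at most $\frac12$, even with exact actions. Suppose the errors of every allowed predictor on the two instances sum to at least $\Delta$. Integrating against the minimum of the two data laws then bounds the minimax risk below by $\Delta/4$. Only two signal coordinates are used, and the others are zero.

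*Step 1: arbitrary predictors.* Take a solution of (5). Choose $f\in K(\Phi)$ and $f'\in K(\Phi')$ with $f-Md\in\Phi'^\perp$ and $f'+M'd\in\Phi^\perp$. Let $\eta$ and $\eta'$ be large multiples of relative interior points of $K(\Phi)$ and $K(\Phi')$. Since these cones span $\Phi^\perp$ and $\Phi'^\perp$,
$$f'+M'd+t\eta\in K(\Phi),\qquad f-Md+t\eta'\in K(\Phi')\qquad\text{for all }t\ge1.$$
Define two games by
$$F(s,x)=M(x-u)+f+\frac{s_2}{\gamma}\eta',\qquad F'(s,x)=M'(x-u')+f'+\frac{s_1}{\gamma}\eta.$$
The first has equilibrium $u$ at every signal $(s_1,0)$, and $u'$ at $(0,s_2)$ when $s_2\ge\gamma$. The second has equilibrium $u'$ at every $(0,s_2)$, and $u$ at $(s_1,0)$ when $s_1\ge\gamma$.

Give the first game the equal mixture of $(X_1,0)$ and $(0,X_0)$ as its signal law. Give the second the equal mixture of $(X_0,0)$ and $(0,X_1)$. In both, the first component has action $u$ and the second has action $u'$. The games disagree at $s=0$, so we may take
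$$\Delta=\tfrac12\,\mathbb P[X_1=0]\,\|u-u'\|.$$

Any two distinct vertices satisfy (5), because then $\Phi^\perp=\Phi'^\perp=\mathbb R^n$. The large gap proves (ii).

For (iii), take $v\in\Phi\cap\Phi'$ and use the small gap. Contract $u$ and $u'$ toward $v$ by the factor $\gamma$, and multiply $f,f',\eta,\eta'$ by $\gamma$. All inclusions are preserved, and $\Delta\ge c\gamma$. In both cases the game parameters are bounded independently of $T$ and $\sigma$.

*Step 2: learned games.* Use the small gap. Fix $M\in\mathcal M$, a vertex $v$ and another point $u^\circ\in\mathcal U$. Choose $\eta$ with $M(v-u^\circ)+t\eta\in K(\{v\})$ for all $t\ge1$. Put $x^\circ=v+\gamma(u^\circ-v)$ and
$$F^\pm(s,x)=M(x-x^\circ)+(2s_2\pm\gamma s_1)\eta.$$
These parameters are again bounded. The equilibrium is $x^\circ$ at $s=0$, and it is $v$ whenever $2s_2\pm\gamma s_1\ge\gamma$.

In instance $\pm$, let the signal be $0$ with probability $\frac34$. Let it be $(\pm1,X_1)$ or $(\mp1,X_0)$ with probability $\frac18$ each. The last two components have action $v$, and $\mathbb Ee^{\|s\|^2}\le\frac34+e<4$.

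For any $\theta\in\Omega$, let $u_\pm=u_\theta(\pm1,0)$ and $r=\max_\pm\|u_\pm-v\|$. The two errors of $u_\theta$ sum to at least
$$\tfrac32\|u_\theta(0)-x^\circ\|+\tfrac18e^{-\pi}r.\tag{6}$$
There is $r_0>0$ such that $v\in\Phi(x)$ for all $x\in\mathcal U$ within distance $r_0$ of $v$. If $r>r_0$, then (6) is at least a constant.

Otherwise both vectors $F_\theta((\pm1,0),u_\pm)$ lie in $K(\{v\})$. So does their average, which is within $Lr$ of $F_\theta(0,v)$. By (1), $\|u_\theta(0)-v\|\le Lr/\mu$. Hence
$$\|u_\theta(0)-x^\circ\|+Lr/\mu\ge\gamma\|u^\circ-v\|,$$
and (6) is at least $c\gamma$. This proves (i). ∎

**Remark 4.4 (Bounded signals).** Restricting signals to $[-1,1]^p$ does not restore a polynomial rate. Take $k=\lceil C\log T/\log\log T\rceil$ and $\varepsilon=1/(2k^2)$ in the same proof. Then $\rho\le1$, and the total variation distance is still at most $1/(2T)$. The lower bounds become $c(\log\log T/\log T)^2$ in (i) and (iii), and $T^{-C/\log\log T}$ in (ii).

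## 5. Prediction Beyond a Single Learned Game

### 5.1. Proposed predictor

When $(\mathcal U,\mathcal M)$ is not ambiguous, it pays to choose a different game for each test signal. Return to the value of $k$ from Section 3, and define
$$\widehat\Omega=\{\theta\in\Omega:\widehat{\mathcal L}(\theta)\le k\},\qquad H(s,u)=\max_{\theta\in\widehat\Omega}\ell_\theta(s,u).$$
Given $s$, predict
$$\hat u(s)=u_{\theta(s)}(s),\qquad\theta(s)\in\arg\min_{\theta\in\widehat\Omega}H(s,u_\theta(s)).\tag{7}$$
A measurable minimizer exists by continuity and compactness. If $\widehat\Omega$ is empty, predict any fixed point of $\mathcal U$. The rule is related to graph recovery with Christoffel–Darboux kernels [14]. We do not claim that it is tractable.

**Lemma 5.1 (Cross-checking two games).** Suppose $(\mathcal U,\mathcal M)$ is not ambiguous. For $\theta,\theta'\in\Omega$, let $u=u_\theta(s)$, $u'=u_{\theta'}(s)$ and $E=\max\{\ell_\theta(s,u'),\ell_{\theta'}(s,u)\}$. Then
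$$\|u-u'\|^2\le C\exp(-ck^{3/4})(1+E).$$

**Proof.** Round $u$ to $(\Phi,\bar u)$ and $u'$ to $(\Phi',\bar u')$ by Lemma 3.2.

Suppose first that the faces meet. Then $\Phi-\Phi'$ is a polytope containing zero, so the cone it generates is closed. Consider
$$G(d,M,M')=\operatorname{dist}(Md,K(\Phi)+\Phi'^\perp)+\operatorname{dist}(-M'd,K(\Phi')+\Phi^\perp).$$
Both target cones are polyhedral, hence closed. By non-ambiguity, $G>0$ for nonzero $d$ in the cone generated by $\Phi-\Phi'$. Homogeneity and compactness give $G\ge c\|d\|$ there, uniformly over $\mathcal M^2$ and the finitely many pairs of faces.

Now let $M,M'$ be the Jacobians of $\theta,\theta'$. We have $M(u-u')=F_\theta(s,u)-F_\theta(s,u')$. The first term lies in $K(\Phi)$. By Lemma 3.2(a), the second is within $C\tau\sqrt E$ of $\Phi'^\perp$. The symmetric statement holds for $M'$. Thus $G(\bar u-\bar u',M,M')\le C\tau(1+\sqrt E)$, which gives $\|u-u'\|\le C\tau(1+\sqrt E)$.

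Suppose instead that the faces are disjoint, so that $\|u-u'\|\ge c$. Apply Lemma 3.2(b) to the point $u'$ and the parameter $\theta$. Either $\tau\sqrt E\ge c$, or $a\ge c$ and $\psi(a)\le CE$. By Lemma 3.1(d), both cases give $E\ge\exp(ck^{3/4})$. The claim follows because $\mathcal U$ is bounded. ∎

### 5.2. Optimal rates

**Theorem 5.2 (Dichotomy).** Let Assumption 2.1 hold with $p\ge2$ and $\Gamma\ge\Gamma_0$. Then $\mathfrak R_T^{\rm game}=\Theta((\log T)^{-3/2})$, and
$$\mathfrak R_T^{\rm any}=\begin{cases}\Theta\big((\log T)^{-3/2}\big)&\text{if }(\mathcal U,\mathcal M)\text{ is ambiguous},\\[2pt]\exp\big(-\Theta((\log T)^{3/4})\big)&\text{otherwise.}\end{cases}$$

**Proof.** The failure event of Lemma 3.3 contributes at most $CT^{-1/4}$ to either risk. By Theorems 3.4 and 4.2, it remains to bound the error of (7) in the non-ambiguous case, on the event of that lemma. There, (4) gives $\theta^\star\in\widehat\Omega$, and $\mathcal L\le k+1$ on $\widehat\Omega$.

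A nonnegative univariate polynomial is a sum of two squares. So each $\ell_\theta$ is a sum of squares of polynomials of degree at most $2k$. Let $z=(s,u_{\theta^\star}(s))$ with $s\sim P$. Let $\phi_1,\dots,\phi_J$ be an orthonormal basis of the polynomials of degree at most $2k$ in $L^2$ of the law of $z$. Then $J\le(2k+1)^{p+n}$.

The polynomials of this degree with zero $L^2$ norm form a finite-dimensional space, so they all vanish outside one null set. Outside that set, Cauchy–Schwarz gives $f(z)^2\le\mathbb E[f^2]\sum_j\phi_j(z)^2$ for all $f$ of degree at most $2k$. Therefore $H(z)\le(k+1)\sum_j\phi_j(z)^2$, and
$$\mathbb E_sH(z)\le(k+1)(2k+1)^{p+n}.$$

By the definitions of $H$ and $\theta(s)$,
$$\ell_{\theta(s)}(z)\le H(z),\qquad\ell_{\theta^\star}(s,\hat u(s))\le H(s,\hat u(s))\le H(z).$$
Lemma 5.1 now yields $\mathbb E_s\|\hat u(s)-u_{\theta^\star}(s)\|^2\le\exp(-ck^{3/4})$, after absorbing the polynomial factor. ∎

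### 5.3. Box constraints

A P-matrix is one whose principal minors are all positive. Equivalently, no $d\ne0$ satisfies $d_i(Md)_i\le0$ for all $i$ [15, Theorem 3.3.4]. A *row mixture* of $M$ and $M'$ takes its $i$-th row from one of the two, for each $i$. With scalar players, this assembles a game from the players of two different games. Such mixtures also underlie the row $\mathcal W$-property of Sznajder and Gowda [16].

**Proposition 5.3 (Row mixtures).** If $\mathcal U$ is a box, then $(\mathcal U,\mathcal M)$ is ambiguous if and only if some row mixture of two matrices in $\mathcal M$ is not a P-matrix.

**Proof.** Let (5) hold with intersecting faces, and let $d_i\neq0$. Coordinate $i$ cannot be fixed on both faces. If it is free on $\Phi'$, then $(Md)_i=f_i$ for some $f\in K(\Phi)$. On a box, $f_i(u_i'-u_i)\ge0$, so $d_i(Md)_i\le0$. If it is free on $\Phi$, then likewise $d_i(M'd)_i\le0$. Choosing rows accordingly gives a mixture that is not a P-matrix.

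Conversely, let $d\ne0$ and a partition $I\cup J$ of the coordinates satisfy
$$d_i(Md)_i\le0\ \ (i\in I),\qquad d_i(M'd)_i\le0\ \ (i\in J).\tag{8}$$
Write $x_I$ for $x$ with the coordinates outside $I$ set to zero. Choose signs $\chi_i\in\{\pm1\}$ with $\chi_id_i\le0\le\chi_i(Md)_i$ on $I$, and $\chi_i(M'd)_i\le0\le\chi_id_i$ on $J$. Let $v$ be the vertex from which the box extends in direction $\chi_i$ in each coordinate $i$. Set
$$\Phi=\{x\in\mathcal U:x_I=v_I\},\qquad\Phi'=\{x\in\mathcal U:x_J=v_J\}.$$
After shrinking $d$, we have $u=v+d_J\in\Phi$ and $u'=v-d_I\in\Phi'$. Moreover $(Md)_I\in K(\Phi)$ and $(Md)_J\in\Phi'^\perp$. Similarly, $-(M'd)_J\in K(\Phi')$ and $(M'd)_I\in\Phi^\perp$. This gives (5). ∎

**Corollary 5.4 (Sharp thresholds).** Under the hypotheses of Theorem 5.2, let $\mathcal U$ be a box with $n\ge2$.

(i) For $\mathcal M=\{M:M+M^\top\succeq2\mu I,\ \|M\|_{\rm op}\le L\}$, the faster rate holds if and only if $L/\mu<\sqrt2$.

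(ii) For potential games, $\mathcal M=\{M=M^\top:\mu I\preceq M\preceq LI\}$, it holds if and only if $L/\mu<3+2\sqrt2$.

**Proof.** Suppose (8) holds. By symmetry, assume $\|d_J\|\le\|d\|/\sqrt2$. Then
$$\langle d,Md\rangle\le\langle d_J,Md\rangle\le\|d\|\,\|Md\|/\sqrt2.$$
The ratio $\langle d,Md\rangle/(\|d\|\|Md\|)$ is at least $\mu/L$ in (i). In (ii) it is at least $2\sqrt{\mu L}/(\mu+L)$, by Kantorovich's inequality. So ambiguity forces $L/\mu$ to reach the stated threshold.

Conversely, use respectively
$$M=\mu\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad M=\frac{\mu}{2-\sqrt2}\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$
Both have monotonicity constant $\mu$, and their norms are $\sqrt2\mu$ and $(3+2\sqrt2)\mu$. Obtain $M'$ by exchanging the two coordinates. For $d=(1,-1)$ we have $(Md)_2=(M'd)_1=0$, so (8) holds. For $n>2$, pad the matrices with $\mu I$ and $d$ with zeros. ∎

## 6. Stylized Application: Collision Avoidance

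The hard instances occur in the two-vehicle dynamics of [1], already at horizon one. There $A\in\mathbb R^{4\times4}$ is invertible, $B^1,B^2\in\mathbb R^4$ are linearly independent, and the inputs lie in a box. The operator of [1, Section 5] becomes
$$F^i=R^iu^i+(B^i)^\top Q^i(Ax_0+B^1u^1+B^2u^2)+\tfrac12(B^i)^\top q^i.$$

Choose $V\in\mathbb R^{4\times2}$ with orthonormal columns such that $[B^1,B^2,AV]$ is invertible, and let $x_0=Vs$. Take any $(M,W,q)\in\Omega$ with $n=p=2$. For $j\neq i$, solve
$$\langle b^i,B^i\rangle=\tfrac12M_{ii},\qquad\langle b^i,B^j\rangle=M_{ij},\qquad(b^i)^\top AV=W_{i,\cdot}$$
for $b^i\in\mathbb R^4$. Then set
$$R^i=\tfrac12M_{ii},\qquad Q^i=\frac{b^i(b^i)^\top}{\langle b^i,B^i\rangle}+I-\frac{B^i(B^i)^\top}{\|B^i\|^2},\qquad q^i=\frac{2q_iB^i}{\|B^i\|^2}.$$
We obtain $Q^i\succ0$, $Q^iB^i=b^i$ and $F=Mu+Ws+q$. The eigenvalues of $Q^i$ and $R^i$ stay in a compact subset of $(0,\infty)$. State noise orthogonal to the range of $V$ carries no information.

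Apply this to the games of Theorem 4.2(iii) built from the matrices in Corollary 5.4(i). If the eigenvalue bounds in the hypothesis space of [1] are wide enough, every predictor has worst-case error at least $c(\log T)^{-3/2}$ for these dynamics.

Conversely, $(M,W,q)$ depends linearly on the cost parameters. Once the vectors $q^i$ are bounded, Theorem 3.4 therefore gives error $O((\log T)^{-3/2})$ at every fixed horizon.

## 7. Conclusion

Gaussian noise on the signals rules out polynomial minimax prediction rates for constrained linear-quadratic games, although the model has finitely many parameters. A debiased loss, convex with high probability, attains the best rate available to a learned game. Other predictors do better exactly when no two intersecting faces are ambiguous.

Our rates are asymptotic in $T$, and their constants depend on the dimensions and the polytope. It remains open whether the faster rate has a tractable implementation, and what the rates are when the feasible set also depends on the noisy signal.

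## Appendix

### A.1. Proof of Lemma 3.1

Comparing zeros and values at the origin gives, for odd $k$,
$$D_k(-\sin^2\varphi)=\frac{\sin k\varphi}{k\sin\varphi},\qquad D_k(\sinh^2\varphi)=\frac{\sinh k\varphi}{k\sinh\varphi}.$$
Put $\psi_0(x)=\psi(Rx)$. Then $\psi_0''=k^4D_k^6\ge0$ and $\psi_0(-1)=\psi_0'(-1)=0$. This proves the degree, sign, convexity and monotonicity claims.

The coefficients of $D_k$ are positive and sum to $D_k(1)\le(1+\sqrt2)^k$. After two integrations, the absolute coefficient sum of $\psi_0$ is at most $4k^4D_k(1)^6$. This proves (a), and also (b) for $t\le-R$.

For $0<y\le1$ we have $|D_k(-y)|\le\min\{1,(k^2y)^{-1/2}\}$. Hence, on $[-1,0]$,
$$\psi_0\le\psi_0(0)\le\int_0^\infty y\min\{1,y^{-3}\}\,dy=\tfrac32,$$
which completes (b).

On $[0,\infty)$, $D_k$ is nondecreasing and at least one. Therefore $\psi_0(x)\ge k^4x^2/2$, which gives (c). Also $\psi_0(x)\ge k^4x^2D_k(x/2)^6/8$. For $x=t/R$ with $t$ fixed, the solution of $\sinh^2\varphi=x/2$ has order $k^{-1/4}$. The second identity for $D_k$ then gives (d). ∎

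### A.2. Proof of Lemma 3.2

In each factor, write the component of $u$ as a convex combination of vertices. Let $v_0$ be a vertex of largest weight; this weight is at least $c$. Move every weight below $\tau$ to $v_0$, and take the smallest face containing the remaining vertices. Doing this in all factors defines $\bar u$ and $\Phi\subseteq\Phi(u)$, with $\|u-\bar u\|\le C\tau$.

Fix a factor. The weight of $v_0$ gives $w_{v_0}(u)\ge c$. Let $v$ be a vertex of the chosen face, and suppose $g_j(v)>0$. Then $g_j$ cannot vanish at all remaining vertices, since it would then vanish on that face. Thus $g_j(u)\ge c\tau$, and so $w_v(u)\ge c\tau^m$.

The term $(v_0,v)$ of (2) now gives $|h_{v_0v}|\le C\tau\sqrt\ell$. The vectors $v_0-v$, over all factors, span the directions of $\Phi$. This proves (a).

Let $a$ be the maximum of zero and all $h_{v_0v'}$, over all factors and their vertices $v'$. If $a>0$, then (2) gives $\psi(a)\le C\ell$. For $v$ in the chosen face and any vertex $v'$ of the same factor,
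$$h_{vv'}=h_{v_0v'}-h_{v_0v}\le a+C\tau\sqrt\ell.$$
The inequalities $\langle f,v-v'\rangle\le0$ over these pairs define $K(\Phi)$. Hoffman's bound [17] states that $\operatorname{dist}(f,\{x:Ax\le0\})\le C_A\|(Af)_+\|$ for every matrix $A$. Hence
$$\operatorname{dist}(F_\theta(s,u),K(\Phi))\le C(a+\tau\sqrt\ell).$$
Replacing $u$ by $\bar u$ changes $F_\theta$ by at most $CL\tau$. Applying (1) at $\bar u$ proves (b). The constants are uniform because there are finitely many faces. ∎

### A.3. Proof of Lemma 3.3

For a polynomial $f=\sum_\alpha f_\alpha x^\alpha$, let $|f|_k=\sum_\alpha|f_\alpha|k^{|\alpha|/2}$. This norm is submultiplicative. Write $z=z_1$ and $\xi=\xi_1$.

*(i) Moments.* By sub-Gaussianity, each monomial of degree at most $4k$ in $(y_t,\xi'_t)/\sqrt k$ has second moment at most $C^k$. There are at most $C^k$ such monomials. By Chebyshev's inequality, with probability at least $1-C^kT^{-1/2}$, all their sample means are within $T^{-1/4}$ of their expectations. We work on this event.

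For $\varsigma\le\sigma$, put $\delta=(\sigma^2-\varsigma^2)^{1/2}$. The vectors $\sigma\xi+\mathrm i\varsigma\xi'$ and $\delta\xi$ have the same moment generating function. Expanding $f(y+\mathrm i\varsigma\xi')$ therefore gives, for all real $f$ of degree at most $4k$ and all $\varsigma\le\sigma$,
$$|\widehat{\mathbb E}_\varsigma f-\mathbb Ef(z+\delta\xi)|\le(1+\sigma_{\max})^{\deg f}|f|_k\,T^{-1/4}.\tag{9}$$

*(ii) Noise level.* Let $D$ be one plus the number of constraints, so that $\deg f_b\le D$. For $f=f_b^2$, the right side of (9) is at most $T^{-1/5}/2$.

Let $b^\star$ be the normalized coefficient vector of the first component of $F_{\theta^\star}$. It is well defined because $M_{11}\ge\mu$. At an equilibrium, either some $g_j$ vanishes or $F_{\theta^\star}=0$. So $f_{b^\star}(z)=0$ almost surely, and $\mathbb Ef_{b^\star}(z+\delta\xi)^2\le C\delta^2$. The largest grid point not exceeding $\sigma$ has $\delta^2\le2\sigma_{\max}/T$ and passes the test. Hence $\hat\sigma\le\sigma$.

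With probability at least $\frac12$, $z$ lies in the compact set $\{\|s\|^2\le\log8\}\times\mathcal U$. For such $z$ and unit $b$, the polynomial $x\mapsto f_b(z+x)$ is nonzero. By compactness, its coefficient norm is at least $c$. The coefficient norm of $x\mapsto f_b(z+\delta x)$ is then at least $c\delta^D$. All norms on polynomials of degree at most $D$ are equivalent, so
$$\mathbb Ef_b(z+\delta\xi)^2\ge c\delta^{2D}.$$
At $\varsigma=\hat\sigma$, the test and (9) now give $\delta\le CT^{-1/(10D)}$.

*(iii) Loss.* Expanding in $\delta\le1$ gives $|\mathbb Ef(z+\delta\xi)-\mathbb Ef(z)|\le C^k|f|_k\,\delta$. Together with (9),
$$|\widehat{\mathbb E}_{\hat\sigma}f-\mathbb Ef(z)|\le C^k|f|_k\,T^{-1/(10D)}.$$
We have $|h_{vv'}/R|_k\le C$. By Lemma 3.1(a), $\ell_\theta$ and its second derivatives in $\theta$ have norm at most $C^k$, uniformly on $\Omega$. For small $c_0$, both errors in the lemma are therefore at most one, and $C^kT^{-1/2}\le T^{-1/4}$. ∎

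### A.4. Proof of Lemma 4.3

For integers $|j|\le k$, define
$$b_j=\binom{2k}{k+j}\Big/\binom{2k}{k},\qquad\omega_j=\frac{a^2b_j}{j^2+a^2},\qquad x_j=\varepsilon(j^2+a^2).$$
If $\deg f\le k$, then $(f(x_j)-f(0))/x_j$ is a polynomial in $j$ of degree below $2k$. Its $2k$-th finite difference vanishes, so
$$\sum_j(-1)^j\omega_jf(x_j)=\beta f(0),\qquad\beta=\sum_j(-1)^j\omega_j.\tag{10}$$
Taking $f(x)=\prod_{j=1}^k(x_j-x)$ gives
$$\beta=\prod_{j=1}^k(1+a^2/j^2)^{-1}\ge\frac{\pi a}{\sinh\pi a}.$$

Let $Z=\sum_{j\text{ even}}\omega_j$. Give $X_0$ and $X_1$ the laws
$$\frac1Z\sum_{j\text{ even}}\omega_j\delta_{x_j}\qquad\text{and}\qquad\frac1Z\Big(\beta\delta_0+\sum_{j\text{ odd}}\omega_j\delta_{x_j}\Big),$$
where $\delta_x$ is the unit mass at $x$. By (10), these are probability measures with equal moments up to order $k$. Also $Z\le\sum_{j\in\mathbb Z}a^2/(j^2+a^2)=\pi a\coth\pi a$. Hence $\mathbb P[X_1=0]\ge1/\cosh\pi a\ge e^{-\pi a}$.

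For the tails, let $S$ be a sum of $2k$ independent uniform signs divided by two. Its law is proportional to $b_j$, and $\mathbb Ee^{\lambda S}\le e^{\lambda^2k/4}$. Averaging over $\lambda\sim\mathcal N(0,1/k)$ gives $\mathbb Ee^{S^2/(2k)}\le\sqrt2$. Moreover,
$$x_j^2\le2\gamma^2+2\varepsilon^2k^2j^2\le\tfrac12+\frac{j^2}{2k}.$$
Since $\beta>0$, we have $Z\ge\frac12\sum_j\omega_j$. The ratio $\omega_j/b_j$ decreases in $|j|$, while $x_j$ increases. Chebyshev's association inequality therefore gives
$$\mathbb E\big[e^{X_i^2}-1\big]\le2\,\frac{\sum_j\omega_j(e^{x_j^2}-1)}{\sum_j\omega_j}\le2\,\mathbb E\big[e^{x_S^2}-1\big]\le2(\sqrt{2e}-1)<3.$$

The last claim is the standard Hermite bound for Gaussian mixtures; see, for example, [18]. The density of $\mathcal N(x,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$ is $\sum_l\mathrm{He}_l(y/\sigma)(x/\sigma)^l/l!$. By orthogonality and Cauchy–Schwarz, the squared $L^1$ distance between the two noisy laws is at most
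$$\sum_l\frac{(\mathbb EX_0^l-\mathbb EX_1^l)^2}{\sigma^{2l}\,l!}.$$
The terms with $l\le k$ vanish, and each remaining moment difference is at most $\rho^l$ in absolute value. ∎
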